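\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\title{The price of squaring in sparse composite likelihood selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse composite likelihood selection uses the covariance matrix of the scores, and so appears able to exploit dependence that marginal thresholding ignores. Its penalty, however, sees the $p$ preliminary estimates only through their squares. This article determines the cost of that restriction in the multivariate normal location model. When the correlations are of order $p^{-1/2}$ and meet an explicit spectral condition, which holds if all eigenvalues lie in $[0.38,1.62]$, the squared errors are within bounded chi-square divergence of independence. Consequently, for independent signals from a fixed symmetric law, no rule based on the squares has an asymptotically smaller error rate than marginal thresholding, whatever its penalty and even if the covariance is known. For exact selection of at most $p^\beta$ nonzero parameters, $0<\beta<1/2$, and correlation matrices with condition number at most $\kappa$, the best such rule needs in the worst case exactly $(1+\kappa)^2/(4\kappa)$ times as many observations as the best unrestricted rule, to first order. New penalty weights remove the loss when $p=o(n)$ and the marginal and partial correlations are at most $p^{-1/2+o(1)}$.
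\end{abstract}

\section{Introduction}

A composite likelihood replaces an unwieldy joint density by a product of low-dimensional ones (Besag, 1975; Lindsay, 1988); see Varin et al.\ (2011) for a review. When there are many candidate factors, one has to decide which to keep (Lindsay et al., 2011). If each factor carries its own parameter, this is a model-selection problem, and competing methods can be compared by the weakest signal that they select reliably.

Let $\theta\in\mathbb R^p$ be sparse, let $\tilde\theta_j$ maximize the $j$th sub-likelihood based on $n$ observations, and let $\hat C$ estimate the covariance matrix $C$ of the $p$ scores. Di Caterina and Ferrari (2021) retain the sub-likelihoods that receive nonzero weight in the minimizer of
\begin{equation}\label{crit}
\hat d_\lambda(w)=\frac12w^\top\hat Cw-w^\top\diag(\hat C)+\lambda\sum_{j=1}^p\frac{|w_j|}{T_j^2},
\end{equation}
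where $T_j^2=n\tilde\theta_j^2$, and they study model-selection consistency as $p$ grows. Di Caterina and Ferrari (2024) develop a pathwise thresholding method with a similar motivation. Casa et al.\ (2024) use the criterion for covariance estimation, and obtain consistency in exponentially high dimension for parameters bounded away from zero. They read it as thresholding with standard errors adjusted for the other scores, and suggest that the adjustment can improve on ordinary adaptive thresholding. We know of no result that says how much a criterion of this form can gain from the dependence.

For normal means with independent errors, the signal needed for exact selection is known with its constant (Genovese et al., 2012; Butucea et al., 2018). Gao and Stoev (2020) show that the same boundary holds under quite general dependence for rules that threshold the individual estimates. Criterion \eqref{crit} is outside that class, since it can keep a small estimate and drop a larger one. For unrestricted rules dependence can help, because multiplying by the precision matrix amplifies sparse signals (Hall and Jin, 2010; Jin and Ke, 2016).

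This article gives lower bounds in the normal location model for every rule that, like \eqref{crit}, ignores the signs of the preliminary estimates. Such a rule may use any penalty, the true covariance matrix, unlimited computation and oracle tuning over a very large grid. For correlation matrices with small entries that satisfy a spectral condition, we show that these freedoms give no first-order gain over marginal thresholding. With at most $p^\beta$ signals, $0<\beta<1/2$, and condition number at most $\kappa$, the worst-case loss in sample size is the Kantorovich constant $(1+\kappa)^2/(4\kappa)$. In the extremal example, with $p=o(n)$, criterion \eqref{crit} is already optimal in its class, and a different choice of $T_j$ makes it optimal among all rules.

The main step is a bound on the chi-square divergence between the squares of a correlated normal vector and those of an independent one. Second-moment bounds for magnitudes are used in phase retrieval by Mondelli and Montanari (2019) and Dudeja et al.\ (2020), who average over a Gaussian or Haar random matrix. Our bound holds for each fixed matrix in an explicit class. Zhang (2026) expands the law of the absolute values about independence with errors controlled by the Frobenius norm of $C-I$, whereas that norm may be of order $p^{1/2}$ here. Transferring risk bounds from a product model through a divergence inequality is a standard device; Han and Niles-Weed (2024) use it for permutation mixtures.

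\section{Methods}

\subsection{Sign-blind selection rules}

Let $Y^{(1)},\dots,Y^{(n)}$ be independent $N_p(\theta,C)$ vectors, where $C$ is a nonsingular correlation matrix, and put $\Omega=C^{-1}$. This is the first example of Di Caterina and Ferrari (2021), with unit variances. The marginal scores $y_j-\theta_j$ have covariance matrix $C$, the preliminary estimator is $\tilde\theta=\bar Y$, and $\hat C=n^{-1}\sum_i(Y^{(i)}-\bar Y)(Y^{(i)}-\bar Y)^\top$. We write
\[
Z=n^{1/2}\tilde\theta=\mu+\eps,\qquad \mu=n^{1/2}\theta,\qquad \eps\sim N_p(0,C).
\]
The fitted scores $Y^{(i)}-\bar Y$ are independent of $Z$, and their law does not involve $\theta$.

A selection rule is a possibly randomized estimator $\hat\cA$ of $\cA=\{j:\theta_j\ne0\}$ based on the data and on $C$. We call it \emph{sign-blind} if it uses the data only through $(\tilde\theta_1^2,\dots,\tilde\theta_p^2)$ and the fitted scores. Marginal thresholding, $\hat\cA=\{j:|Z_j|>t\}$, is sign-blind, and so is criterion \eqref{crit} with $T=Z$. The latter stays sign-blind if the penalty is replaced by any function of $w$ and the $\tilde\theta_j^2$, convex or not, or if $\hat C$ is regularized, bootstrapped or replaced by $C$.

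Some tuning methods, such as cross-validation, do look at signs. To cover them, let $\cS(L)$ be the class of procedures that run $L$ sign-blind rules and report one of the $L$ answers. The choice may depend on all the data and even on $\theta$. Every way of choosing $\lambda$ in \eqref{crit} from a grid of $L$ values gives a member of $\cS(L)$.

\subsection{Heuristic explanation of the loss}

If the other means vanish, regressing $Z_j$ on the other coordinates lowers its variance from $1$ to $1/\Omega_{jj}$. The reduction can be substantial even when all correlations are of order $p^{-1/2}$, since $\sum_{k\ne j}C_{jk}^2$ need not be small. The correlation between $\eps_j^2$ and $\eps_k^2$ is $C_{jk}^2$, so for the squares the corresponding sum is $\sum_{k\ne j}C_{jk}^4=O(1/p)$.

This calculation only concerns linear uses of the squares. A rule that knows $C$ might instead reconstruct the signs from all the magnitudes jointly, as is done in phase retrieval. Theorem \ref{thm:chi} deals with all uses of the squares at once.

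\subsection{An adjusted penalty}

For $n>p$, let $\hat\Omega=\hat C^{-1}$. The \emph{adjusted criterion} is \eqref{crit} with
\begin{equation}\label{adj}
T_j=\hat\Omega_{jj}^{-1/2}\Big\{\hat\Omega_{jj}Z_j+\sum_{k\ne j}\hat\Omega_{jk}Z_k\,I(Z_k^2\le2\log p)\Big\}\qquad(j=1,\dots,p).
\end{equation}
This is the innovated transformation of Hall and Jin (2010), with the evidently nonzero coordinates left out of the adjustment. Only the penalty weights change. The problem remains convex, and the selected parameters are still estimated from their own sub-likelihoods.

\section{Properties for large $n$ and $p$}

Limits are taken along a sequence of problems with $p\to\infty$, and no relation between $n$ and $p$ is assumed unless stated. Let $\|\cdot\|$ denote the Euclidean or operator norm, let $\circ$ denote the entrywise product, and put $\delta=\max_{j\ne k}|C_{jk}|$. We use the following conditions.

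\begin{itemize}
\item[B1] There are constants $0<a<1$ and $b\ge0$, with $4a^2b^2<1-a^2$, such that $\|C-I\|\le a$ and $\|C\circ C-I\|\le b^2$.
\item[B2] $\delta\le p^{-1/2+o(1)}$.
\item[B3] $\max_j\Omega_{jj}\to\omega$, and $\min_{j\in\cB}\Omega_{jj}\to\omega$ for index sets $\cB$ with $\liminf|\cB|/p>0$.
\item[B4] $\max_{j\ne k}|\Omega_{jk}|\le p^{-1/2+o(1)}$.
\end{itemize}

The row sums of $C\circ C-I$ are at most $\|C-I\|^2$, so one may always take $b=a$. Hence B1 holds whenever the eigenvalues of $C$ lie in $[0.38,1.62]$. When $b$ is small it also allows arbitrarily large condition numbers.

Let $Q=N_p(0,I)$, and let $\bar P$ be the law of $D\eps$, where $D$ is an independent diagonal matrix of uniform random signs. Both laws are invariant under sign changes. Therefore $\chi^2(C)=\int(d\bar P/dQ)^2\,dQ-1$ is also the chi-square divergence of $(\eps_1^2,\dots,\eps_p^2)$ from a vector of independent $\chi_1^2$ variables.

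\begin{theorem}[Approximate independence of the squares]\label{thm:chi}
Under B1, there is a constant $K$ depending only on $a$ and $b$ such that, for every $p$,
\[
\log\{1+\chi^2(C)\}\le Kp\delta^2 .
\]
\end{theorem}

For $\delta=O(p^{-1/2})$ the divergence stays bounded. By contrast, the Kullback--Leibler divergence of $\eps$ itself from independence is $-\frac12\log\det C$, which is of order $p$ in Section \ref{sec:had}. Section \ref{sec:limits} shows that the order $p\delta^2$ is optimal, and that $0.62$ cannot be replaced by any number above $2^{-1/2}\approx0.707$.

The first consequence concerns problems in which a fixed fraction of the parameters is nonzero. For a fixed cost $c>0$, define the selection loss
\[
\ell(\hat\cA)=p^{-1}\big(|\cA\setminus\hat\cA|+c\,|\hat\cA\setminus\cA|\big).
\]

\begin{theorem}[Selection errors]\label{thm:loss}
Assume B1 and $\delta\to0$. Let the $n^{1/2}\theta_j$ be independent draws from a fixed symmetric law whose mass at zero lies in $(0,1)$, and let $\ell^*$ be the smallest expected loss of marginal thresholding. If $\log L=o(p)$, then for every $\eta>0$
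\[
\sup_{\hat\cA\in\cS(L)}P\{\ell(\hat\cA)\le\ell^*-\eta\}\to0 .
\]
The loss of the best marginal threshold converges in probability to $\ell^*$.
\end{theorem}

Since $c$ is arbitrary, no weighted combination of the true positive and true negative proportions can be improved by using $C$.

We turn to exact selection. For $0<\beta<1$ and $\tau>0$, let
\[
\Theta(\tau)=\big\{\theta:\ |\cA|\le p^\beta,\ \ n\Omega_{jj}\theta_j^2\ge2\tau(1+\beta^{1/2})^2\log p\ \text{ for all }j\in\cA\big\}.
\]
Here $n\Omega_{jj}$ is the full-likelihood information for $\theta_j$, and for given signals $\tau$ is proportional to the sample size. A rule is \emph{consistent on} $\Theta(\tau)$ if $\inf_{\theta\in\Theta(\tau)}P_\theta(\hat\cA=\cA)\to1$. For $C=I$, the known boundary is $\tau=1$.

\begin{theorem}[Lower bounds for model selection]\label{thm:lower}
Let $0<\beta<1$.

(i) Assume B1--B3, $\tau<\omega$ and $0<\gamma<\beta(1-\tau/\omega)$. For all large $p$, every $\hat\cA\in\cS(L)$ with $\log L\le p^\gamma$ satisfies
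\[
\inf_{\theta\in\Theta(\tau)}P_\theta(\hat\cA=\cA)\le\exp(-p^\gamma).
\]

(ii) If $C$ has bounded condition number and $\tau<1$, then $\inf_{\theta\in\Theta(\tau)}P_\theta(\hat\cA=\cA)\to0$ for every selection rule.
\end{theorem}

Part (i) says that, below $\omega$, even a list of $\exp(p^\gamma)$ sign-blind models will miss the true one for some $\theta$. Part (ii) is a short reduction to the independent case and serves as the benchmark. Both bounds are attained by versions of \eqref{crit} that do not know $C$.

\begin{theorem}[Attainment]\label{thm:upper}
Assume $0<\beta<1/2$, $p/n\to0$, B2, and that $C$ has bounded condition number. Let $\lambda=2\rho\log p$ with $\rho$ fixed.

(i) Under B3, if $1<\rho<\tau/\omega$, criterion \eqref{crit} with $T=Z$ is consistent on $\Theta(\tau)$.

(ii) Under B4, if $1<\rho<\tau$, the adjusted criterion is consistent on $\Theta(\tau)$.
\end{theorem}

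For a given sequence of matrices, let $\tau_{\rm all}$ be the infimum of the $\tau$ for which some rule is consistent on $\Theta(\tau)$. Define $\tau_{\rm blind}$ in the same way for sign-blind rules. Under B1--B4, with $\beta<1/2$ and $p/n\to0$, the last two theorems give $\tau_{\rm all}=1$ and $\tau_{\rm blind}=\omega$. The final theorem finds the largest possible gap without assuming B1--B4.

\begin{theorem}[The price of squaring]\label{thm:price}
Let $\kappa>1$, $0<\beta<1/2$ and $p/n\to0$. Every sequence of correlation matrices with condition number at most $\kappa$ satisfies
\[
1\le\tau_{\rm all}\le\tau_{\rm blind}\le\frac{(1+\kappa)^2}{4\kappa}.
\]
There is such a sequence for which $\tau_{\rm all}=1$ and $\tau_{\rm blind}=(1+\kappa)^2/(4\kappa)$.
\end{theorem}

This regime lies within the framework of Di Caterina and Ferrari (2021). The preliminary estimators are root-$n$ consistent, $\|\hat C-C\|=O_p\{(p/n)^{1/2}\}$, and the eigenvalues of $\hat C$ are bounded away from zero and infinity with probability tending to one. A tuning constant of order $\log p$ is also in their range.

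\section{Examples}

\subsection{Hadamard correlations}\label{sec:had}

Given $\kappa>1$, put $a=(\kappa-1)/(\kappa+1)$. Fix $\alpha\in\{1,1/2,1/4,\dots\}$ with $4a^4\alpha^{1/2}<1-a^2$. Let $p_2$ run through the large powers of two, and set $p_1=\alpha p_2$ and $p=p_1+p_2$. Let $U$ consist of $p_1$ rows of a Hadamard matrix of order $p_2$, divided by $p_2^{1/2}$, so that $UU^\top=I$. Define
\begin{equation}\label{had}
C=\begin{pmatrix}I&aU\\ aU^\top&I\end{pmatrix},\qquad\text{so that}\qquad
\Omega=\frac1{1-a^2}\begin{pmatrix}I&-aU\\-aU^\top&(1-a^2)I+a^2U^\top U\end{pmatrix}.
\end{equation}
The extreme eigenvalues of $C$ are $1\pm a$, so its condition number is $\kappa$. Also $\delta=ap_2^{-1/2}$ and $\|C\circ C-I\|=a^2\alpha^{1/2}$, which gives B1 and B2. The diagonal entries of $U^\top U$ equal $\alpha$, so B3 holds on the first $p_1$ coordinates with
\[
\omega=\frac1{1-a^2}=\frac{(1+\kappa)^2}{4\kappa}.
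\]

For B4, choose the rows at random without replacement. An off-diagonal entry of $p_2U^\top U$ is then a sum of $p_1$ signs drawn from a balanced population. By Hoeffding (1963), it exceeds $(6p_1\log p_2)^{1/2}$ in absolute value with probability at most $2p_2^{-3}$. A union bound shows that some choice of rows satisfies B4, and we fix that choice.

In this example $-\log\det C=-p_1\log(1-a^2)$ is of order $p$, while $\chi^2(C)$ is bounded. For $\kappa=10$, every sign-blind rule needs asymptotically more than three times the sample size of the adjusted criterion.

\subsection{Random eigenvectors}

The loss is not peculiar to Hadamard matrices. Let $\Lambda$ be diagonal with entries in $[0.4,1.6]$, with $\tr\Lambda=p$ and $p^{-1}\tr\Lambda^{-1}\to\omega$. Let $C$ be the correlation matrix of $\Sigma=O\Lambda O^\top$, where $O$ is a Haar orthogonal matrix.

For a unit vector $v$, the forms $v^\top\Sigma v$ and $v^\top\Sigma^{-1}v$ are Lipschitz functions of the uniform unit vector $O^\top v$. Apply concentration on the sphere to $v=e_j$ and $v=(e_j\pm e_k)/2^{1/2}$. Almost surely, all entries of $\Sigma-I$ and of $\Sigma^{-1}-(p^{-1}\tr\Lambda^{-1})I$ are then uniformly $O\{(\log p/p)^{1/2}\}$. Thus B1--B4 hold for large $p$ with $a=b=0.62$. If the eigenvalues are split equally between $0.4$ and $1.6$, for instance, the price is $\omega=1.5625$ for almost every sequence of eigenbases.

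\subsection{Limits of the divergence bound}\label{sec:limits}

Two variants of \eqref{had} show how much room is left in Theorem \ref{thm:chi}.

\begin{proposition}\label{prop}
(i) Let $0<a<1$, let $m$ be a power of two, and let $2m$ divide $p$. There is a correlation matrix with $\|C-I\|=a$, $\delta=am^{-1/2}$ and $\log\{1+\chi^2(C)\}\ge a^2p\delta^2/4$.

(ii) For $2^{-1/2}<a<1$ there is a sequence of correlation matrices with $\|C-I\|=a$, $\delta=O\{(\log p/p)^{1/2}\}$ and $\liminf p^{-1}\log\{1+\chi^2(C)\}>0$.
\end{proposition}

\section{Discussion}

For the diffuse correlations studied here, using the score covariance in \eqref{crit} brings no first-order gain in selection over marginal thresholding. Under the conditions of Theorems \ref{thm:lower} and \ref{thm:upper}, the original criterion already attains the best boundary available to sign-blind rules. Nonconvex penalties, better covariance estimates and better tuning over a grid cannot move that boundary. An improvement has to use the signs of the preliminary estimates, and putting them into the penalty weights is enough.

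The results are confined to the normal location model. In correlation-graph models, including that of Casa et al.\ (2024), the fitted scores carry information about the signs of the parameters, and our lower bounds do not apply. Theorems \ref{thm:loss} and \ref{thm:lower}(i) also exclude large pairwise correlations and strong common factors.

We have not found the best spectral condition in Theorem \ref{thm:chi}. In terms of $\|C-I\|$ alone, the critical value lies between $0.62$ and $2^{-1/2}$. Proposition \ref{prop}(ii) concerns the divergence only, and does not show that a sign-blind rule gains beyond $2^{-1/2}$. This gap does not affect Theorem \ref{thm:price}, which is exact for every $\kappa$.

\section*{Appendix: technical proofs}

\subsection*{Proof of Theorem \ref{thm:chi}}

The proof treats the second moment as the partition function of a spin system and flips one or two spins at a time, in the spirit of the cavity method and of Chatterjee (2007). Below, $K$ denotes constants depending only on $a$ and $b$.

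Put $R=C-I$. For $\sigma\in[-1,1]^p$, let $D$ be the diagonal matrix with entries $\sigma_k$, and set
\[
\Delta(\sigma)=\det(I-RD)>0,\qquad G=G(\sigma)=(I-RD)^{-1}R .
\]
The matrix $G$ is symmetric, $\|G\|\le a/(1-a)$, and $G=R+RDG$. Suppose that $\sigma'$ agrees with $\sigma$ outside a set $S$, and let $F=(D'-D)_{SS}$. From $I-RD'=(I-RD)\{I-G(D'-D)\}$ we obtain, for every $j$,
\begin{equation}\label{update}
\Delta(\sigma')=\Delta(\sigma)\det(I-G_{SS}F),\qquad G_{Sj}(\sigma')=(I-G_{SS}F)^{-1}G_{Sj}.
\end{equation}
In particular, changing one coordinate multiplies $\Delta$ by at most $(1+a)/(1-a)$. Reversing the change shows that the factor is at least $(1-a)/(1+a)$.

\medskip\noindent\emph{Step 1: reduction to a trace.}
For symmetric $R_1,R_2$ of norm less than one, Gaussian integration gives
\[
\int\frac{dN_p(0,I+R_1)}{dQ}\,\frac{dN_p(0,I+R_2)}{dQ}\,dQ=\det(I-R_1R_2)^{-1/2}.
\]
Since $\bar P$ is the uniform mixture of the laws $N_p(0,I+DRD)$, and $\det(I-RDRD)=\Delta(\sigma)\Delta(-\sigma)$,
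\begin{equation}\label{second}
1+\chi^2(C)=2^{-p}\sum_{\sigma\in\{\pm1\}^p}\{\Delta(\sigma)\Delta(-\sigma)\}^{-1/2}\le2^{-p}\sum_{\sigma\in\{\pm1\}^p}\Delta(\sigma)^{-1},
\end{equation}
by the Cauchy--Schwarz inequality. Let $\langle\cdot\rangle$ be expectation under the law on $\{\pm1\}^p$ proportional to $1/\Delta$, and put $N=\langle\tr(DG)\rangle$. It suffices to prove that
\begin{equation}\label{goal}
N\le Kp\delta^2 .
\end{equation}
Indeed, let $M(t)$ be the right side of \eqref{second} with $tR$ in place of $R$. For $0<t\le1$, the matrix $I+tR$ satisfies B1 with the same $a$ and $b$, and its value of $N$ is $tM'(t)/M(t)$. Thus \eqref{goal} gives $(\log M)'(t)\le Ktp\delta^2$, and we integrate from $M(0)=1$.

\medskip\noindent\emph{Step 2: flipping one sign.}
By \eqref{update}, flipping $\sigma_k$ multiplies $\Delta$ by $r_k=1+2\sigma_kG_{kk}$ and divides the $k$th row of $G$ by $r_k$. It also replaces $r_k$ by $1/r_k$. Hence
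\[
m_k=\sigma_k\frac{r_k^2-1}{r_k^2+1},\qquad c_k=\frac{r_k+r_k^{-1}}2\ge1
\]
do not depend on $\sigma_k$, and $m_k^2=1-c_k^{-2}$. Let $\langle\cdot\rangle_k$ be conditional expectation given the other signs. The current and flipped values of $\sigma_k$ have probabilities in the ratio $1:r_k^{-1}$, so
\begin{equation}\label{one}
\langle(\sigma_k-m_k)G_{kj}\rangle_k=0\quad\text{for all }j,\qquad
\langle r_k\rangle_k=\frac{r_k+r_k^{-2}}{1+r_k^{-1}}=2c_k-1 .
\end{equation}
The first identity holds because $(\sigma_k-m_k)+r_k^{-2}(-\sigma_k-m_k)=0$. The second gives $N=\sum_k\langle c_k-1\rangle\ge0$. Since $c_k-c_k^{-1}\le2(c_k-1)$,
\begin{equation}\label{mN}
\sum_k\langle m_k^2\rangle\le\sum_k\langle m_k^2c_k\rangle\le2N .
\end{equation}

The $k$th column $x$ of $G$ satisfies $x=R(e_k+Dx)$. As $D$ is orthogonal, $\|x\|^2\le a^2(1+2\sigma_kx_k+\|x\|^2)$. This is an analogue of the Ward identity for resolvents, and it reads
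\begin{equation}\label{ward}
\sum_jG_{jk}^2\le\frac{a^2}{1-a^2}\,r_k .
\end{equation}

\medskip\noindent\emph{Step 3: a contraction.}
Define $\xi_j=\sum_kR_{jk}(\sigma_k-m_k)G_{kj}$. Since $R_{jj}=0$, the identity $G=R+RDG$ gives $G_{jj}=\sum_kR_{jk}m_kG_{kj}+\xi_j$. By \eqref{one}, $N=\sum_j\langle m_jG_{jj}\rangle$, and so
\begin{equation}\label{split}
N=\Big\langle\sum_{j,k}m_jR_{jk}G_{jk}m_k\Big\rangle+\sum_j\langle m_j\xi_j\rangle .
\end{equation}

The Perron--Frobenius theorem, applied to each irreducible block of $R\circ R=C\circ C-I$, gives a vector $v$ with positive entries such that $\sum_kR_{jk}^2v_k\le b^2v_j$ for all $j$. Put $B_{jk}=2R_{jk}v_k/(v_j+v_k)$. Then $B+B^\top=2R$ and $\sum_kB_{jk}^2\le\sum_kR_{jk}^2v_k/v_j\le b^2$.

Because $G$ is symmetric, we may replace $R$ by $B$ in the double sum in \eqref{split}. Let $\zeta=2ab(1-a^2)^{-1/2}$, which is less than one by B1. The Cauchy--Schwarz inequality and \eqref{ward} give
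\[
\sum_{j,k}(m_jB_{jk})(G_{jk}m_k)\le\frac\zeta2\Big(\sum_jm_j^2\Big)^{1/2}\Big(\sum_km_k^2r_k\Big)^{1/2}\le\frac\zeta2\sum_km_k^2\,\frac{1+r_k}2 .
\]
By \eqref{one} and \eqref{mN}, the right side has expectation $(\zeta/2)\sum_k\langle m_k^2c_k\rangle\le\zeta N$. The last term of \eqref{split} is at most $(2N\sum_j\langle\xi_j^2\rangle)^{1/2}$. Therefore
\begin{equation}\label{contract}
N\le\frac2{(1-\zeta)^2}\sum_j\langle\xi_j^2\rangle .
\end{equation}

\medskip\noindent\emph{Step 4: flipping two signs.}
Fix $j$ and put $X_k=(\sigma_k-m_k)G_{kj}$. We claim that
\begin{equation}\label{two}
|\langle X_kX_l\rangle|\le K\big\langle G_{kl}^2(G_{kj}^2+G_{lj}^2)\big\rangle\qquad(k\ne l).
\end{equation}
Condition on the signs outside $S=\{k,l\}$, and let $\sigma^0$ be $\sigma$ with both coordinates in $S$ set to zero. Write
\[
G_{SS}(\sigma^0)=\begin{pmatrix}q_k&h\\h&q_l\end{pmatrix},\qquad G_{Sj}(\sigma^0)=y=\begin{pmatrix}y_k\\y_l\end{pmatrix},
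\]
and set $g_k=1-q_k\sigma_k$, $g_l=1-q_l\sigma_l$ and $f=g_kg_l-h^2\sigma_k\sigma_l$. By \eqref{update},
\begin{equation}\label{explicit}
\Delta(\sigma)=f\Delta(\sigma^0),\qquad G_{kj}=\frac{g_ly_k+h\sigma_ly_l}f,\qquad G_{kl}=\frac hf .
\end{equation}
Each of $g_k$, $g_l$ and $f$ is a ratio of values of $\Delta$ at points that differ in at most two coordinates. They therefore lie in $[1/K,K]$. Also $|h|,|q_k|,|q_l|\le K$.

Since $f=g_l-\sigma_k(q_kg_l+h^2\sigma_l)$, summing $f^2$ over the two values of $\sigma_k$ gives
\[
f^2(1+r_k^2)=2g_l^2\{1+(q_k+h^2\sigma_l/g_l)^2\}.
\]
Together with $\sigma_k-m_k=2\sigma_k/(1+r_k^2)$, this yields
\[
X_k=\frac{\sigma_kf}{g_l}\,V_k(\sigma_l),\qquad V_k(\sigma_l)=\frac{y_k+h\sigma_ly_l/g_l}{1+(q_k+h^2\sigma_l/g_l)^2},
\]
and symmetrically $X_l=\sigma_lfV_l(\sigma_k)/g_k$. The conditional law of $(\sigma_k,\sigma_l)$ is proportional to $1/f$, and
\[
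\sum_{\sigma_k,\sigma_l}\frac{X_kX_l}f=\{V_k(1)-V_k(-1)\}\{V_l(1)-V_l(-1)\}-h^2\sum_{\sigma_k,\sigma_l}\frac{V_k(\sigma_l)V_l(\sigma_k)}{g_kg_l}.
\]

The function $x\mapsto1/(1+x^2)$ is bounded and Lipschitz. Hence $|V_k|\le K\|y\|$ and $|V_k(\pm1)-y_k/(1+q_k^2)|\le K|h|\,\|y\|$, and likewise for $V_l$. The conditional mean of $X_kX_l$ is therefore at most $Kh^2\|y\|^2$ in absolute value. At each of the four configurations, \eqref{explicit} gives $h^2\le KG_{kl}^2$, and \eqref{update} gives $\|y\|^2\le K(G_{kj}^2+G_{lj}^2)$. This proves \eqref{two}.

Finally, $X_k^2\le4G_{kj}^2$, and every row of $G$ has norm at most $\|G\|$. Thus
\[
\langle\xi_j^2\rangle\le\delta^2\sum_{k,l}|\langle X_kX_l\rangle|\le\delta^2\big\langle4\|G\|^2+2K\|G\|^4\big\rangle\le K\delta^2 .
\]
Substituting in \eqref{contract} gives \eqref{goal}. \qed

\subsection*{Two lemmas}

Let $W$ collect the fitted scores and any auxiliary randomization. Given a prior for $\mu$, let $P$ be the joint law of the independent triple $(\mu,\eps,W)$. Let $P_0$ be the same law except that $\eps\sim Q$. Write $|Z|$ for the vector of absolute values of $Z=\mu+\eps$.

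\begin{lemma}\label{lem:transfer}
Assume B1, and let the prior be invariant under sign changes of the coordinates. Every event $F$ determined by $(\cA,|Z|,W)$ satisfies $P(F)\le\exp(Kp\delta^2)P_0(F)^{1/2}$.
\end{lemma}

\begin{proof}
Let $D$ be an independent diagonal matrix of uniform signs. Replacing $(\mu,\eps)$ by $(D\mu,D\eps)$ leaves $(\cA,|Z|,W)$ unchanged. Given $(D,\eps,W)$, the vector $D\mu$ has the prior law, so it is independent of $(D\eps,W)$. Thus $P(F)$ may be computed with $\eps\sim\bar P$. The Cauchy--Schwarz inequality gives $P(F)^2\le\{1+\chi^2(C)\}P_0(F)$, and Theorem \ref{thm:chi} applies.
\end{proof}

The second lemma is the usual lower bound under independence, with the rate made explicit.

\begin{lemma}\label{lem:iid}
Let $0<\tau'<1$, $\liminf|\cB|/p>0$, $\pi=p^\beta/(2|\cB|)$ and $\mu_0=(1+\beta^{1/2})(2\tau'\log p)^{1/2}$. Let $\mu_j=0$ off $\cB$. On $\cB$, let the $\mu_j$ independently equal $0,\mu_0,-\mu_0$ with probabilities $1-\pi,\pi/2,\pi/2$. Then $|\cA|\le p^\beta$ with probability at least $1/2$, and uniformly over rules based on $(Z,W)$,
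\[
P_0(\hat\cA=\cA)\le\exp\{-p^{\beta(1-\tau')+o(1)}\}.
\]
\end{lemma}

\begin{proof}
The first claim is Markov's inequality. Under $P_0$ the posterior is a product measure. The largest probability of exact selection is therefore $(1-e_0)^{|\cB|}\le\exp(-|\cB|e_0)$, where $e_0$ is the Bayes error for one coordinate. With $t=(2\tau'\log p)^{1/2}$ and $\varphi$ the standard normal density,
\[
|\cB|e_0\ge|\cB|\int_t^{t+1}\min\Big\{(1-\pi)\varphi(z),\frac\pi2\varphi(z-\mu_0)\Big\}\,dz=\min\{p^{1-\tau'+o(1)},p^{\beta(1-\tau')+o(1)}\},
\]
because $\mu_0-t=(2\tau'\beta\log p)^{1/2}$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:loss}}

Under $P_0$, given $(|Z|,W)$, the events $\{j\in\cA\}$ are independent, with probabilities $g(|Z_j|)$ for a fixed function $g$. This function is increasing, because the likelihood ratio $E\{e^{-\mu_j^2/2}\cosh(\mu_jz)\mid\mu_j\ne0\}$ increases with $z\ge0$. The conditional mean loss of a sign-blind rule is at least
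\[
p^{-1}\sum_j\min\big[g(|Z_j|),\,c\{1-g(|Z_j|)\}\big],
\]
with equality for a marginal threshold. The display is thus an average of bounded independent variables with mean $\ell^*$.

Apply Hoeffding's inequality to this average, and conditionally to the loss. We obtain $P_0\{\ell(\hat\cA)\le\ell^*-\eta\}\le2e^{-c'p}$, where $c'>0$ depends only on $c$ and $\eta$. By Lemma \ref{lem:transfer} and a union bound, the supremum in the theorem is at most $2L\exp(Kp\delta^2-c'p/2)\to0$.

Under $P_0$, the loss of the best threshold is also an average of bounded independent variables with mean $\ell^*$. Hoeffding's inequality and Lemma \ref{lem:transfer} give the last claim. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

(i) Choose $\tau'\in(\tau/\omega,1)$ with $\gamma<\beta(1-\tau')$, and use the prior of Lemma \ref{lem:iid} on the set $\cB$ of B3. For large $p$ we have $\tau'\Omega_{jj}\ge\tau$ on $\cB$, so $\Theta(\tau)$ has prior probability at least $1/2$. The two lemmas and a union bound over the $L$ sign-blind rules give
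\[
\inf_{\theta\in\Theta(\tau)}P_\theta(\hat\cA=\cA)\le2P(\hat\cA=\cA)\le2L\exp\{Kp\delta^2-p^{\beta(1-\tau')+o(1)}\}.
\]
Since $p\delta^2\le p^{o(1)}$ and $\log L\le p^\gamma$, the right side is eventually below $\exp(-p^\gamma)$.

(ii) We use the following theorem of Bourgain and Tzafriri (1987). For all $M,\eta>0$ there is $c>0$ such that, for large $p$, every $p\times p$ matrix with zero diagonal and norm at most $M$ has a principal submatrix of order at least $cp$ and norm at most $\eta$.

Let $\tilde\Omega_{jk}=\Omega_{jk}(\Omega_{jj}\Omega_{kk})^{-1/2}$, a matrix of bounded norm, and choose $\eta>0$ with $\tau'=\tau(1+\eta)<1$. Applying the theorem to $\tilde\Omega-I$ gives a set $\cB$ with $|\cB|\ge cp$ and $\tilde\Omega_{\cB\cB}\preceq(1+\eta)I$. Restrict $\theta$ to be supported on $\cB$, and put $\mu_j'=\{(1+\eta)n\Omega_{jj}\}^{1/2}\theta_j$.

In this submodel, the generalized least squares estimator of $\mu'_\cB$ is sufficient. It is normal, with mean $\mu'_\cB$ and covariance $(1+\eta)(\tilde\Omega_{\cB\cB})^{-1}\succeq I$. It can be simulated from an $N(\mu'_\cB,I)$ observation by adding independent noise, and so any rule can be simulated too. Give $\mu'$ the prior of Lemma \ref{lem:iid}. Then $\Theta(\tau)$ has prior probability at least $1/2$, and the average probability of exact selection tends to zero. \qed

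\subsection*{Proof of Theorem \ref{thm:upper}}

All probability statements below are uniform over $\Theta(\tau)$.

\medskip\noindent\emph{Step 1: the empirical covariance.}
We have $\|\hat C-C\|=O_p\{(p/n)^{1/2}\}$ (Vershynin, 2018, Section 4.7), and hence $\|\hat\Omega-\Omega\|=o_p(1)$. For fixed $v\ne0$,
\[
nv^\top\hat Cv/v^\top Cv\sim\chi^2_{n-1},\qquad nv^\top\Omega v/v^\top\hat\Omega v\sim\chi^2_{n-p}
\]
(Muirhead, 1982, Section 3.2). Take $v=e_j$ and $v=e_j\pm e_k$, and use chi-square tail bounds and polarization. All entries of $\hat C-C$ and of $(1-p/n)\hat\Omega-\Omega$ are then uniformly $O_p\{(\log p/n)^{1/2}\}$. Since $\beta<1/2$, conditions B2 and B4 give, respectively,
\begin{equation}\label{entries}
p^\beta\max_{j,k}|(\hat C-I)_{jk}|=o_p(1),\qquad p^\beta(\log p)^{1/2}\max_{j\ne k}|\hat\Omega_{jk}|=o_p(1).
\end{equation}

\medskip\noindent\emph{Step 2: separation of the penalty weights.}
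Put $\tau_0=\tau/\omega$ in case (i) and $\tau_0=\tau$ in case (ii), so that $1<\rho<\tau_0$. We show that
\begin{equation}\label{sep}
\max_{j\notin\cA}T_j^2\le\{2+o_p(1)\}\log p,\qquad\min_{j\in\cA}T_j^2\ge\{2\tau_0-o_p(1)\}\log p .
\end{equation}
By a union bound and Mills' ratio, with probability tending to one,
\begin{equation}\label{max}
\max_j\eps_j^2\le2\log p,\qquad\max_{j\in\cA}\eps_j^2\le2\beta\log p .
\end{equation}
In case (i) this proves \eqref{sep}, because $\tau_0^{1/2}(1+\beta^{1/2})-\beta^{1/2}\ge\tau_0^{1/2}$. The argument uses nothing about the correlation matrix except $\max_j\Omega_{jj}\le\omega+o(1)$.

In case (ii), put $u_k=Z_kI(Z_k^2\le2\log p)-\eps_k$. Then \eqref{adj} reads
\[
T_j=\hat\Omega_{jj}^{1/2}\mu_j+\hat\Omega_{jj}^{-1/2}(\hat\Omega\eps)_j+\hat\Omega_{jj}^{-1/2}\sum_{k\ne j}\hat\Omega_{jk}u_k .
\]
On the event \eqref{max}, $u_k=0$ off $\cA$ and $|u_k|\le2(2\log p)^{1/2}$ on $\cA$. By \eqref{entries}, the last term is $o_p(1)$ uniformly in $j$. Given $\hat C$, the middle term is centred normal with variance $(\hat\Omega C\hat\Omega)_{jj}/\hat\Omega_{jj}$. This variance and the ratio $\hat\Omega_{jj}/\Omega_{jj}$ are both $1+o_p(1)$, uniformly in $j$. The same union bounds now give \eqref{sep}.

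\medskip\noindent\emph{Step 3: first-order conditions.}
Let $\lambda_j=\lambda/T_j^2$. By \eqref{sep}, there is a fixed $\eta>0$ such that, with probability tending to one, $\lambda_j\le1-\eta$ on $\cA$ and $\lambda_j\ge1+\eta$ off $\cA$. Define
\[
w_\cA=(\hat C_{\cA\cA})^{-1}\{\diag(\hat C_{\cA\cA})-(\lambda_j)_{j\in\cA}\},\qquad w_j=0\quad(j\notin\cA).
\]
By \eqref{entries}, the largest absolute row sum of $\hat C_{\cA\cA}-I$ is $o_p(1)$. Hence $w_j=1-\lambda_j+o_p(1)$ uniformly on $\cA$, and these weights are positive with probability tending to one. Uniformly over $j\notin\cA$, we have $|\hat C_{jj}-\hat C_{j\cA}w_\cA|=1+o_p(1)$, which is eventually below $\lambda_j$. Thus $w$ satisfies the Karush--Kuhn--Tucker conditions for \eqref{crit}. Since $\hat C$ is almost surely positive definite, $w$ is the unique minimizer, and its support is $\cA$. \qed

\subsection*{Proof of Theorem \ref{thm:price}}

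Theorem \ref{thm:lower}(ii) gives $\tau_{\rm all}\ge1$, and $\tau_{\rm all}\le\tau_{\rm blind}$ by definition. Put $\omega_\kappa=(1+\kappa)^2/(4\kappa)$. The Kantorovich inequality states that $(v^\top Cv)(v^\top\Omega v)\le\omega_\kappa$ for unit vectors $v$, so $\Omega_{jj}\le\omega_\kappa$ for every $j$. If $\tau>\omega_\kappa$, then \eqref{sep} holds with $T=Z$ and $\tau_0=\tau/\omega_\kappa$. Marginal thresholding is therefore consistent, and $\tau_{\rm blind}\le\omega_\kappa$.

The matrices of Section \ref{sec:had} have condition number $\kappa$ and satisfy B1--B4 with $\omega=\omega_\kappa$. For them, Theorem \ref{thm:lower}(i) gives $\tau_{\rm blind}\ge\omega_\kappa$, and Theorem \ref{thm:upper}(ii) gives $\tau_{\rm all}\le1$. \qed

\subsection*{Proof of Proposition \ref{prop}}

(i) Let $C$ be block diagonal, with $p/(2m)$ blocks of the form \eqref{had} with $p_1=p_2=m$. The functions $(x_j^2-1)(x_k^2-1)/2$, $j<k$, are centred and orthonormal under $Q$, and have means $C_{jk}^2$ under $\bar P$. By Bessel's inequality, the divergence of one block is at least $m^2(a^2/m)^2=a^4$. Since $\log(1+\chi^2)$ adds over blocks, it is at least $p\log(1+a^4)/(2m)\ge a^2p\delta^2/4$.

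(ii) Take $C$ as in \eqref{had}, with $U$ a Haar orthogonal matrix of order $m=p/2$. By concentration on the sphere, $\delta\le3(\log m/m)^{1/2}$ with probability tending to one. Split $D$ into halves $D_1$ and $D_2$. Then $\Delta(\sigma)=\Delta(-\sigma)$, and
\begin{equation}\label{series}
-\frac1m\log\Delta(\sigma)=\sum_{k\ge1}\frac{a^{2k}}{km}\tr\{(D_1UD_2U^\top)^k\}\le-\log(1-a^2).
\end{equation}
Fix $0<t<1$, and let $\mathcal D$ be the set of sign vectors with $\lfloor m(1+t)/2\rfloor$ positive entries in each half. By Stirling's formula, $\lim m^{-1}\log(2^{-p}|\mathcal D|)=-t^2+O(t^4)$.

We use two facts from free probability. First, deterministic matrices with limiting moments become asymptotically free in expectation when one of them is conjugated by a Haar orthogonal matrix (Collins and \'Sniady, 2006). Hence, for $\sigma\in\mathcal D$, the mean of the left side of \eqref{series} tends to $\int_0^{a^2}\psi(z)z^{-1}dz$. Here $\psi(z)=\sum_{k\ge1}\psi_kz^k$, and $\psi_k$ is the $k$th moment of the product of two free $\pm1$ variables of mean $t$. The mean is the same for all $\sigma\in\mathcal D$.

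Second, the transform $(1+x)\psi^{-1}(x)/x$ of the moment series is multiplicative over free factors with nonzero means (Nica and Speicher, 2006, Lecture 18). One factor has moment series $x=u(t+u)/(1-u^2)$. So $\psi(z)=x$ at $z=u^2(1+x)/x=u(1+tu)/(t+u)$, and eliminating $u$ gives
\[
\psi(z)\{1+\psi(z)\}=\frac{t^2z}{(1-z)^2}.
\]
This holds throughout $|z|<1$ by analyticity. As $\psi(0)=0$, the integral above equals $t^2a^2/(1-a^2)+O(t^4)$.

Restrict the first sum in \eqref{second} to $\mathcal D$ and apply Jensen's inequality. This gives
\[
\liminf_{m\to\infty}m^{-1}E\log\{1+\chi^2(C)\}\ge\Big(\frac{a^2}{1-a^2}-1\Big)t^2+O(t^4),
\]
which is positive for $a^2>1/2$ and small $t$. By \eqref{series}, $m^{-1}\log\{1+\chi^2(C)\}$ is bounded. Discarding the event on which the bound on $\delta$ fails thus changes its mean by $o(1)$, so a sequence of matrices $U$ with both properties exists. \qed

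\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Besag, J. (1975). Statistical analysis of non-lattice data. \emph{The Statistician} 24, 179--195.

Bourgain, J. and Tzafriri, L. (1987). Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.} 57, 137--224.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46, 1837--1875.

Casa, A., Ferrari, D. and Huang, Z. (2024). High-dimensional covariance estimation by pairwise likelihood truncation. arXiv:2407.07717.

Chatterjee, S. (2007). Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138, 305--321.

Collins, B. and \'Sniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264, 773--795.

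Di Caterina, C. and Ferrari, D. (2021). Sparse composite likelihood selection. arXiv:2107.09586.

Di Caterina, C. and Ferrari, D. (2024). Model selection by pathwise marginal likelihood thresholding. \emph{Statist. Probab. Lett.} 214, 110214.

Dudeja, R., Ma, J. and Maleki, A. (2020). Information theoretic limits for phase retrieval with subsampled Haar sensing matrices. arXiv:1910.11849.

Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. \emph{Bernoulli} 26, 2605--2638.

Genovese, C. R., Jin, J., Wasserman, L. and Yao, Z. (2012). A comparison of the lasso and marginal regression. \emph{J. Mach. Learn. Res.} 13, 2107--2143.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.} 38, 1686--1732.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

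Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Jin, J. and Ke, Z. T. (2016). Rare and weak effects in large-scale inference: methods and phase diagrams. \emph{Statist. Sinica} 26, 1--34.

Lindsay, B. G. (1988). Composite likelihood methods. \emph{Contemp. Math.} 80, 221--239.

Lindsay, B. G., Yi, G. Y. and Sun, J. (2011). Issues and strategies in the selection of composite likelihoods. \emph{Statist. Sinica} 21, 71--105.

Mondelli, M. and Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. \emph{Found. Comput. Math.} 19, 703--773.

Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

Nica, A. and Speicher, R. (2006). \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press.

Varin, C., Reid, N. and Firth, D. (2011). An overview of composite likelihood methods. \emph{Statist. Sinica} 21, 5--42.

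Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Zhang, X. (2026). Exact Simes inequalities for two-sided Gaussian tests. arXiv:2611.02513.

\endgroup
\end{document}
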